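# No Tuning Beats $\sqrt{d/N}$: Worst-Case Mode Recovery by Minimizing the Expected Reconstruction Error at $N\lesssim\sqrt d$ Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

PurSAMERE purifies an adversarial input by sharpness-aware minimization of the expected reconstruction error, aiming at a mode of the data density. For a score model that is affine near the mode, minimizers within the affine region are known to approach the mode exponentially fast as the noise decreases. We determine the attainable accuracy without this structure, assuming exact scores and exact expectations. For $N\le c\sqrt d$, we construct one nearly Gaussian, strongly log-concave density on $\mathbb R^d$ on which, for **every** set of $N$ noise levels, a point far from the mode is reconstructed better than the mode at all $N$ levels. For a suitable input, every minimizer then misses the mode by at least a constant times $\sqrt{d/N}$, whatever the levels, their nonnegative weights, the sharpness radius and the purification radius. This holds even if these parameters are random or tuned to the density. One explicit schedule attains the rate $\sqrt{d/N}$ for all strongly log-concave densities with fixed Hessian bounds, provided the search ball contains the mode. For a prescribed schedule of $N\le c\sqrt d$ levels, we also give an example in which local gradient iterations never get closer to the mode than their input.

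## 1 Introduction

Adversarial purification moves an input toward a region of high data density before it is classified. A score model does not provide the density directly, so several methods minimize a denoising loss instead [1, 2, 3]. PurSAMERE, due to Hoang, Krumscheid, Rauhut and Tempone [1], applies sharpness-aware minimization (SAM) to the expected reconstruction error in a ball around the input, using a fixed list of noise levels.

The method is supported by a recovery theorem [1, Theorem 1]. Suppose that the score model is piecewise affine and Lipschitz, and that its potential is strongly concave on a cell containing the mode with margin $\sqrt d\,\varrho$. Then the minimizer of the reconstruction error over the inner part of that cell lies within $O(\sigma^{-1}e^{-d(\varrho/\sigma-1)^2/8})$ of the mode. An actual search ball need not lie in one cell. We therefore ask what survives for general strongly log-concave data, and how much can be regained by adding noise levels or tuning SAM.

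We answer this question for exact scores, exact expectations, and Hessian bounds $\mu I\preceq-\nabla^2\log p\preceq LI$ with fixed $L/\mu>1$. There are three results.

- First, for $N\le c\sqrt d$, a *single* density and input force an error of order $\sqrt{d/(\mu N)}$ on every purifier that minimizes an increasing function of $N$ reconstruction errors, with any sharpness radius. For $N=1$, this is the order of the distance between the mode and a random sample, however small the noise is.
- Second, an explicit schedule without SAM attains this rate for every density in the class, whenever the search ball contains the mode. Thus, for $N\le c\sqrt d$, randomizing the schedule, using SAM, and tuning with full knowledge of the density improve the worst case by at most a constant factor.
- Third, local optimization does not avoid the obstruction. For each prescribed schedule of $N\le c\sqrt d$ levels, there is a density for which all $N$ gradients point into one open half-space throughout a ball of radius of order $\sqrt{d/(\mu N)}$ around the mode.

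## 2 Related works

**Purification by denoising losses.** Chen et al. [2] and Zhang et al. [3] minimize a diffusion loss over the input, drawing a new noise level at each step. Hoang et al. [1] use a deterministic schedule and add SAM. Their recovery theorem is the closest result to ours. Our lower bounds concern the reconstruction objective with finitely many levels. They do not limit other uses of the denoiser, such as the iterations for log-concave priors studied by Pesme et al. [4].

**Density and denoising error.** Kong et al. [5], extending the I-MMSE relation of Guo et al. [6], express $\log p(x)$ as an integral of the denoising error over all noise levels. Our upper bound is a quadrature estimate for their identity. We also use Stein's risk identity [7], the Föllmer drift [8], and the evolution of the posterior mean from stochastic localization [9].

**Lower bounds.** Xun and Price [10] use the concentration of Gaussian noise on thin shells to show that diffusion sampling with polynomially many queries needs $\widetilde\Omega(\sqrt d)$ noise levels; see [11] for a refinement. Their instances have inexact scores and are hidden from the algorithm. We also use thin shells, but our scores are exact and our density may be known. Adapting a perturbation to given nodes is the classical method for quadrature lower bounds, and random nodes ordinarily improve on such bounds [12]. The new step here is to place the perturbations for all sets of nodes in one log-concave density, in a way that withstands every sharpness radius.

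## 3 Method

### 3.1 The expected reconstruction error of a log-concave density

We write $\|\cdot\|$ for the Euclidean or operator norm and $B(x,r)$ for a closed ball. For $0<\mu<L$, let $\mathcal P(\mu,L)$ be the set of positive $C^2$ densities on $\mathbb R^d$ with $\mu I\preceq-\nabla^2\log p\preceq LI$. Each has a unique mode $x^\star$.

Let $X\sim p$ and $Y_\sigma=X+\sigma\Xi$, where $\Xi\sim\mathcal N(0,I)$ is independent of $X$. With the exact score, the expected reconstruction error of [1] is

$$
R(x;\sigma)=\sigma^{-2}\,\mathbb E_\Xi\big\|x-\mathbb E[X\mid Y_\sigma=x+\sigma\Xi]\big\|^2 .
$$

It is unchanged when $X$, $x$ and $\sigma$ are multiplied by the same positive factor. We use the normalization

$$
a=\frac1{1+\sigma^2},\qquad b^2=1-a^2,\qquad \bar R(x;\sigma)=\frac{R(x;\sigma)-a^2d}{a(1-a)},
$$

for which the standard Gaussian has $\bar R(x;\sigma)=\|x\|^2$ at every level. After the substitution $a=\gamma/(1+\gamma)$ for the signal-to-noise ratio $\gamma$, the density identity of [5, Section 3] reads

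$$
-2\log p(x)=d\log(2\pi)+\int_0^1\bar R(x;\sigma(a))\,da. \tag{1}
$$

### 3.2 Purification with $N$ noise levels

An *$N$-level purifier* consists of levels $\sigma_1,\dots,\sigma_N>0$, a sharpness radius $\varrho_{\rm sam}\ge0$, and a continuous function $\Phi:\mathbb R^N\to\mathbb R$ such that $\Phi(r)<\Phi(r')$ whenever $r_i<r_i'$ for all $i$. Given an input $x_{\rm adv}$ and a radius $\varrho_{\rm pur}$, an *output* is any point

$$
\hat x\in\operatorname*{arg\,min}_{x\in B(x_{\rm adv},\varrho_{\rm pur})}S(x),\qquad 
S(x)=\max_{\|\varepsilon\|\le\varrho_{\rm sam}}\Phi\big(R(x+\varepsilon;\sigma_1),\dots,R(x+\varepsilon;\sigma_N)\big).
$$

The case $N=1$ is the optimization problem of PurSAMERE, posed on $\mathbb R^d$ without the box constraint. Admissible choices of $\Phi$ include the maximum, the median, and every nonzero sum with nonnegative weights.

### 3.3 Distance between purified samples and the mode

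By (1), no point is reconstructed better than the mode at all noise levels. Our main result shows that such a point can nevertheless exist for every choice of $N$ levels.

**Theorem 1 (One Density for All Schedules).** *For every $\eta\in(0,1/2]$ there is $c=c(\eta)>0$ such that, whenever $1\le N\le c\sqrt d$, there exist $\ell\ge c\sqrt{d/N}$ and a smooth density $p\in\mathcal P(1-\eta,1+\eta)$ with mode $x^\star=100\ell e_1$ and the following properties.*

*(a) For all $\sigma_1,\dots,\sigma_N>0$ there is a point $z$ with $\|z\|=20\ell$ such that, for every $x\in B(x^\star,\ell/2)$ and every $z'\in\mathbb R^d$, some $x'$ with $\|x'-x\|\le\|z'-z\|$ satisfies*

$$
\bar R(z';\sigma_i)\le\bar R(x';\sigma_i)-\ell^2\qquad\text{for all } i=1,\dots,N .
$$

*(b) Every output of every $N$-level purifier satisfies $\|\hat x-x^\star\|>\ell/2$ if $x_{\rm adv}=0$ and $\varrho_{\rm pur}$ is arbitrary, or if $x_{\rm adv}$ is arbitrary and $\varrho_{\rm pur}\ge\|x_{\rm adv}\|+20\ell$.*

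The proof is given in Appendix A.2. With $z'=z$, part (a) says that $z$ beats a whole neighborhood of the mode at all $N$ levels. Allowing arbitrary $z'$ extends the comparison to every sharpness radius. Because $p$ is chosen first, the parameters of the purifier may be random or depend on $p$.

For $N=1$ and large $d$, the error stays of order $\sqrt d$ as $\sigma\to0$. This happens although the score of our density is exactly affine on $B(x^\star,\ell/2)$. Hence the recovery theorem of [1], which restricts the search to one affine cell, has no counterpart for general search balls on $\mathcal P(\mu,L)$, even with a slower rate.

The construction rests on the following observation. At level $\sigma$, the denoiser of a nearly standard Gaussian density probes a thin shell $\|u\|^2\approx b^2d$, and $R$ responds strongly to the radial slope of $\log p$ there. Changing this slope on $N$ shells changes $\bar R$ by order $d/N$, at little cost in the Hessian. There are $e^{O(N)}$ distinguishable sets of shells, and we give each its own direction in a subspace of dimension $O(N)$. The noise in this subspace has norm $O(\sqrt N)$, so it does not mix these directions at scale $\sqrt{d/N}$ when $N\ll\sqrt d$.

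In each direction we create a well near the origin and a hill beside the mode. The well handles small sharpness radii and the hill handles intermediate ones. For large radii, the Gaussian term $\|x\|^2$ already favors $z$.

The next result shows that the rate is optimal.

**Theorem 2 (A Schedule Attaining the Rate).** *Let $\kappa=L/\mu$, $\Lambda=8\kappa^2(\kappa-1)$ and $\varrho_{\rm sam}=0$. If $N\ge2\Lambda$, take*

$$
\tau_i=\frac{2i-1}{2N},\qquad \sigma_i=\frac{\tau_i}{\sqrt{\mu(1-\tau_i^2)}},\qquad \Phi(r)=\sum_{i=1}^N\frac{r_i}{\tau_i(1-\tau_i^2)} .
$$

*If $N<2\Lambda$, use only the level $\sigma=\mu^{-1/2}$. For every $p\in\mathcal P(\mu,L)$ and every search ball containing $x^\star$, every output satisfies*

$$
\|\hat x-x^\star\|\le8\sqrt{\frac{\Lambda d}{\mu N}} .
$$

The proof is given in Appendix A.3. For a purifier $\pi$, let $\operatorname{err}(p,\pi)$ be the supremum of $\|\hat x-x^\star\|$ over all search balls containing $x^\star$ and all outputs.

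**Corollary 1 (Tuning Gains at Most a Constant).** *For $\kappa=L/\mu>1$ there are $c_\kappa,C_\kappa>0$ such that, for $1\le N\le c_\kappa\sqrt d$,*

$$
c_\kappa\sqrt{\frac d{\mu N}}\le\sup_{p}\inf_\pi\operatorname{err}(p,\pi)\le\inf_\pi\sup_{p}\operatorname{err}(p,\pi)\le C_\kappa\sqrt{\frac d{\mu N}},
$$

*where $p$ ranges over $\mathcal P(\mu,L)$ and $\pi$ over $N$-level purifiers.*

At the cost of a logarithm, the density can also be made independent of $N$.

**Corollary 2.** *For every $\eta\in(0,1/2]$ there is $c'>0$ such that, for each $d\ge2$, some $p\in\mathcal P(1-\eta,1+\eta)$ has the following property. For all $1\le N\le c'\sqrt d/\log d$, all $N$-level purifiers and all $\varrho_{\rm pur}$, every output for the input $0$ satisfies $\|\hat x-x^\star\|\ge c'\sqrt{d/N}/\log(2N)$.*

Both corollaries are proved in Appendix A.4.

## 4 Algorithm

Algorithm 1 of [1] takes one projected SAM step per noise level, so it need not return a minimizer. We consider the more general iteration

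$$
x_0=x_{\rm adv},\qquad x_j=\operatorname{Projection}_{B(x_{\rm adv},\varrho_{\rm pur})}(x_{j-1}-D_jg_j). \tag{2}
$$

Here $D_j$ is any nonnegative diagonal matrix, and $g_j$ is any nonnegative combination of gradients $\nabla R(y;\sigma_i)$ with $i\le N$ and $y\in B(x_{\rm adv},\varrho_{\rm pur}+\varrho_{\rm sam})$. This covers SAM, momentum and Adam. In particular, it covers the algorithm of [1] with exact gradients and without the box constraint.

**Theorem 3 (Gradient Iterations).** *For every $\eta\in(0,1/2]$ there is $c=c(\eta)>0$ such that, for $1\le N\le c\sqrt d$ and any prescribed $\sigma_1,\dots,\sigma_N>0$, there exist $p\in\mathcal P(1-\eta,1+\eta)$ and $\ell\ge c\sqrt{d/N}$ with*

$$
\partial_1\bar R(x;\sigma_i)\ge\ell\qquad\text{for all } x\in B(x^\star,50\ell)\text{ and } i=1,\dots,N.
$$

*If $x_{\rm adv}=x^\star-re_1$ with $r>0$ and $r+\varrho_{\rm pur}+\varrho_{\rm sam}\le50\ell$, then every iterate of (2) satisfies $\|x_j-x^\star\|\ge r$.*

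The proof is given in Appendix A.5. Unlike in Theorem 1, the density depends on the schedule. In return, the perturbation and the search ball may be arbitrarily small.

## 5 Conclusion

For strongly log-concave data with a fixed condition number and $N\le c\sqrt d$, minimizing $N$ reconstruction errors locates the mode with optimal worst-case error of order $\sqrt{d/(\mu N)}$. This error is a property of the objective: it remains with an exact score, exact optimization and ideal hyperparameters.

We do not determine the optimal rate for $N\gg\sqrt d$. The constants in our lower bounds are small and have not been optimized, so these bounds describe high dimensions and make no numerical prediction for the CIFAR-10 experiments of [1].

## A Theoretical analysis

We use two standard facts about a density in $\mathcal P(\alpha,\alpha')$. It satisfies the Poincaré inequality $\operatorname{Var}F\le\alpha^{-1}\mathbb E\|\nabla F\|^2$ [13]. By this and the Cramér–Rao inequality, its covariance lies between $I/\alpha'$ and $I/\alpha$.

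### A.1 Reconstruction error of a perturbed Gaussian

**Lemma 1.** *Let $p(u)\propto e^{-\|u\|^2/2+h(u)}$, where $h$ is smooth and bounded with bounded derivatives. Fix $x$ and $\sigma$, and put $Y=x+\sigma\Xi$. Given $Y=y$, let $U$ have the law of $X$ given $Y_\sigma=y$. Denote this conditional expectation by $\mathbb E_y$, and set $m(y)=\mathbb E_y\nabla h(U)$. Then*

$$
\bar R(x;\sigma)=\|x\|^2+2a\,\mathbb E\Delta h(U)-2\langle x,\mathbb E\nabla h(U)\rangle+2a\,\mathbb E\|\nabla h(U)\|^2+(1-2a)\,\mathbb E\|m(Y)\|^2. \tag{3}
$$

*Moreover, $U$ can be realized as*

$$
U=ax+b\,\Xi'+\Theta, \tag{4}
$$

*where $\Xi'\sim\mathcal N(0,I)$ and $\|\Pi\Theta\|\le(1-a)\sup\|\Pi\nabla h\|$ for every coordinate projection $\Pi$.*

*Proof.* The posterior density is proportional to $\exp\big(-\|u-ay\|^2/(2(1-a))+h(u)\big)$. Integration by parts gives $\mathbb E_yU=ay+(1-a)m(y)$, so

$$
\mathbb E_YU-x=a\sigma\Xi+(1-a)(m(Y)-x).
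$$

Square this and use $1-a=a\sigma^2$ together with $\mathbb E\langle\Xi,m(Y)\rangle=\sigma\,\mathbb E\operatorname{div}m(Y)$. The result is

$$
\bar R(x;\sigma)=\mathbb E\|x-m(Y)\|^2+2\,\mathbb E\operatorname{div}m(Y).
$$

For smooth Lipschitz $F$, substituting $u=ay+u'$ in the posterior and differentiating gives

$$
\nabla_y\mathbb E_yF(U)=a\,\mathbb E_y\nabla F(U)+a\operatorname{Cov}_y(F(U),\nabla h(U)). \tag{5}
$$

Thus $\operatorname{div}m=a(\mathbb E_y\Delta h+\mathbb E_y\|\nabla h\|^2-\|m\|^2)$, which proves (3).

For (4), put $\rho_s(u)=\mathbb Ee^{h(u+\sqrt s\,\Xi)}$, and let $W$ be a Brownian motion independent of $Y$. Solve

$$
dZ_s=\nabla\log\rho_{1-a-s}(Z_s)\,ds+dW_s,\qquad Z_0=aY,\qquad 0\le s\le1-a.
$$

The drift is bounded and Lipschitz. This is the Föllmer process [8], that is, Brownian motion reweighted by $e^{h}$ at its endpoint. Given $Y$, the point $Z_{1-a}$ therefore has the posterior law.

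The drift is a weighted average of values of $\nabla h$, so its integral $\Theta$ satisfies the stated bound. Finally, $a\sigma\Xi+W_{1-a}$ is centered Gaussian with covariance $(1-a^2)I$. ∎

### A.2 Theorem: One Density for All Schedules

**Fixed profiles.** The following smooth functions depend only on $\eta$.

- The function $\psi:[0,\infty)\to[0,1]$ is nonincreasing, equals $1$ on $[0,0.1]$, and vanishes on $[0.19,\infty)$. Put $\chi(v)=\psi(4v)$. Note that $\psi(b^2)>0$ implies $a>0.9$.
- The function $\phi:\mathbb R\to\mathbb R$ satisfies $\phi(0)=0$, $0\le\phi'\le100$ and $|\phi''|\le\eta/2$. Also $\phi'=100$ on $[-200,200]$, and $\phi'=0$ outside $(-T,T)$ for some $T=T(\eta)>200$.
- Put $K=400T(\|\chi'\|_\infty+1)+3\cdot10^4$. The function $f:\mathbb R\to\mathbb R$ is nondecreasing, has compactly supported derivative, and equals $K(t-50)$ on $[-200,K+200]$.

In A.2 and A.5, constants in $O(\cdot)$ depend only on $\eta$. We then choose $\delta>0$ sufficiently small in terms of $\eta$, with $1/\delta$ an integer, and set $c=\delta^3/\sqrt2$.

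**Scales.** For $1\le N\le c\sqrt d$, put

$$
M=N/\delta,\qquad k=6M,\qquad n=d-1-k,\qquad \ell=\delta\sqrt{n/N}.
$$

Then $n\ge d/2$, $\ell\ge c\sqrt{d/N}$, and

$$
\frac{\ell^2M}{n}=\delta,\qquad \frac{\ell}{\sqrt n}\le\delta,\qquad \frac M{\sqrt n}\le\delta^2,\qquad \frac M{\ell^2}\le\delta^3,\qquad \ell^4\ge n. \tag{6}
$$

**Sets of shells.** Let $\mathcal A$ be the family of subsets of $\{1,\dots,M\}$ with at most $N$ elements. For $A\in\mathcal A$, let $\iota_A$ be the indicator of $\bigcup_{j\in A}[j-2,j+1]$ convolved with a fixed smooth probability density supported in $[-1,1]$. Define

$$
g_A(v)=\psi(v)\,\iota_A(Mv),\qquad G_A(v)=\int_0^vg_A(s)\,ds .
$$

Then $0\le g_A\le\psi$, $0\le G_A\le3\delta$, $g_A'=O(M)$ and $g_A''=O(M^2)$. Also

$$
g_A(v)=\psi(v)\quad\text{whenever }\lceil Mv\rceil\in A. \tag{7}
$$

**Directions.** Choose unit vectors $\theta_A\in\mathbb R^k$, $A\in\mathcal A$, at pairwise distance at least $1$. They exist by the usual greedy argument. Indeed, by Hoeffding's inequality, at most a fraction $e^{-k/8}$ of $\{\pm k^{-1/2}\}^k$ has inner product above $1/2$ with a given member, and $e^{k/8}\ge2^M$.

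Let $\omega:\mathbb R^k\to[0,1]$ be a smooth radial function with a fixed profile, equal to $1$ for $\|w\|\le1/4$ and to $0$ for $\|w\|\ge2/5$. Its gradient and Hessian are bounded independently of $k$. Put

$$
\omega_A(w)=\omega(w-\theta_A)+\omega(w/20-\theta_A),\qquad \Gamma(w,v)=\sum_{A\in\mathcal A}\omega_A(w)g_A(v).
$$

All $2|\mathcal A|$ bumps have disjoint supports and vanish for $\|w\|\le1/2$. In particular, $0\le\Gamma(w,v)\le\psi(v)$.

**The density.** Write $u=(\ell t,\ell w,\tilde u)\in\mathbb R\times\mathbb R^k\times\mathbb R^n$ and $v=\|\tilde u\|^2/n$. Set $p(u)\propto e^{-\|u\|^2/2+h(u)}$, where

$$
h(u)=\ell^2H(t,w,v),\qquad H(t,w,v)=\phi(t)\chi(v)+f(t)\sum_{A\in\mathcal A}\omega_A(w)G_A(v). \tag{8}
$$

Two lemmas describe this density and its reconstruction error.

**Lemma 2.** *Uniformly in $u$, we have $\|\nabla^2h\|\le\eta$, $\|\nabla_{\tilde u}h\|=O(\ell^2/\sqrt n)$, and*

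$$
\ell^{-1}\nabla h=\phi'(t)\chi(v)e_1+O(\delta),\qquad 
\ell^{-2}\Delta h=2\phi(t)\chi'(v)+2f(t)\Gamma(w,v)+O(\delta).
$$

*With $x^\star=100\ell e_1$, we have $\nabla\log p(u)=x^\star-u$ on $B(x^\star,\ell/2)$.*

**Lemma 3.** *Let $\sigma>0$ and $q=(q_1,q_2,q_3)\in\mathbb R\times\mathbb R^k\times\mathbb R^n$, and put $\bar v=b^2+a^2\delta\|q_3\|^2/M$. Then*

$$
\Big|\ell^{-2}\bar R(\ell q;\sigma)-\|q\|^2-P(q)\Big|\le K\,\mathbf 1_{\{b^2\le0.1\}}+O\big(\delta(1+\|q\|)\big),
$$

*where*

$$
P(q)=4a\,\Gamma(aq_2,\bar v)\,\mathbb Ef(aq_1+\vartheta)
$$

*for a random variable $\vartheta$, depending on $q$ and $\sigma$, with $|\vartheta|\le101(1-a)$.*

#### A.2.1 Proofs

*Proof of Theorem 1.* By Lemma 2, $p\in\mathcal P(1-\eta,1+\eta)$ and its mode is $x^\star$. Given the levels, put

$$
A=\{\lceil Mb_i^2\rceil:1\le i\le N\}\in\mathcal A,\qquad z=\ell\,(0,20\theta_A,0),
$$

where $b_i$ is the value of $b$ at $\sigma_i$. Write $x=\ell q$, $z'=\ell\zeta$ and $r=\|z'-z\|/\ell$. Define $x'=\ell q'$ by

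$$
q'=q\quad\text{if } r\le2,\qquad q'=(98+r,\theta_A,0)\quad\text{if } r>2 .
$$

In the second case, $\|q'-q\|\le\frac12+(r-2)+1\le r$. Thus $\|x'-x\|\le\|z'-z\|$ in both cases.

Since $\|\zeta\|\le20+r$, the difference $\|q'\|^2-\|\zeta\|^2$ is at least $99.5^2-22^2$ in the first case and at least $9204+156r$ in the second. Fix one of the $N$ levels. For small $\delta$, Lemma 3 gives in both cases

$$
\frac{\bar R(x';\sigma)-\bar R(z';\sigma)}{\ell^2}\ge1+2r+P(q')-P(\zeta)-2K\,\mathbf 1_{\{b^2\le0.1\}}. \tag{9}
$$

It suffices to show that $P(q')\ge P(\zeta)$ always, and that $P(q')-P(\zeta)\ge2K$ if $b^2\le0.1$ and $r\le K$.

If $\psi(b^2)=0$, then $b^2>0.1$. Both values of $P$ then vanish, because $\Gamma(\cdot,\bar v)\le\psi(\bar v)\le\psi(b^2)$. We may therefore assume $\psi(b^2)>0$, so that $a>0.9$ and $|\vartheta|\le11$.

*Case $r\le2$.* Since $\|aq_2\|\le1/2$, we have $P(q')=0$. Since $a\zeta_1+\vartheta\le13$ and $f(13)=-37K$,

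$$
P(\zeta)\le-148aK\,\Gamma(a\zeta_2,\bar v)\le0 .
$$

Furthermore, $\|a\zeta_2/20-\theta_A\|\le(1-a)+r/20\le1/4$ and $|\bar v-b^2|\le4\delta/M$. By (7),

$$
\Gamma(a\zeta_2,\bar v)=g_A(\bar v)=\psi(b^2)+O(\delta).
$$

If $b^2\le0.1$, this is at least $1/2$, and so $P(\zeta)\le-2K$.

*Case $r>2$.* At $q'$ we have $\bar v=b^2$ and $\|a\theta_A-\theta_A\|\le1/4$, so (7) gives $\Gamma(a\theta_A,b^2)=\psi(b^2)$. Also $aq_1'+\vartheta\ge ar+77$. At $\zeta$ we have $0\le\Gamma\le\psi(b^2)$ and $a\zeta_1+\vartheta\le ar+50$, while $f(ar+50)\ge0$. Therefore

$$
P(q')-P(\zeta)\ge4a\,\psi(b^2)\big(f(ar+77)-f(ar+50)\big)\ge0 .
$$

If $b^2\le0.1$ and $r\le K$, the middle expression equals $108aK\ge2K$. This proves (a).

For (b), let $x\in B(x^\star,\ell/2)$, and let $z'\in B(z,\varrho_{\rm sam})$ attain the maximum defining $S(z)$. The point $x'$ from (a) lies in $B(x,\varrho_{\rm sam})$ and has strictly larger reconstruction error than $z'$ at all $N$ levels. Hence $S(z)<S(x)$. Under either hypothesis of (b), a search ball containing $x$ also contains $z$, so $x$ is not an output. ∎

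*Proof of Lemma 2.* The bumps have disjoint supports and $G_A\le3\delta$. Hence the second summand of $H$ has gradient and Hessian $O(\delta)$ in the variables $(t,w)$. Moreover,

$$
H_v=\phi\chi'+f\Gamma=O(1),\qquad\nabla_{t,w}H_v=O(1),\qquad H_{vv}=O(M),
$$

and these three quantities vanish for $v\ge1$.

We have $\nabla_{\tilde u}h=2\ell^2H_v\tilde u/n=O(\ell^2/\sqrt n)=O(\delta\ell)$, which gives both gradient estimates. The blocks of $\nabla^2h$ are

$$
\begin{aligned}
\nabla^2_{t,w}H&=\phi''\chi\,e_1e_1^\top+O(\delta),\\
2\ell\,(\nabla_{t,w}H_v)\,\tilde u^\top/n&=O(\ell/\sqrt n),\\
\ell^2\big(2H_vI/n+4H_{vv}\tilde u\tilde u^\top/n^2\big)&=O(\ell^2M/n).
\end{aligned}
$$

By (6), $\|\nabla^2h\|\le\eta/2+O(\delta)\le\eta$. Taking traces gives

$$
\Delta h=\Delta_{t,w}H+\ell^2\big(2H_v+4vH_{vv}/n\big). \tag{10}
$$

Since $\Delta_{t,w}H=O(M)$, (6) yields the Laplacian estimate.

On $B(x^\star,\ell/2)$ we have $|t-100|\le1/2$, $\|w\|\le1/2$ and $v\le\delta^2$. Thus $h(u)=100\ell u_1$ there, which proves the last assertion. ∎

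*Proof of Lemma 3.* Apply Lemma 1 at $x=\ell q$, and let $(t_U,w_U,v_U)$ be the values of $(t,w,v)$ at $U$. Put $\vartheta=\Theta_1/\ell$. By Lemma 2, $|\vartheta|\le101(1-a)$. We claim that, uniformly in $q$ and $\sigma$,

$$
\mathbb E|t_U-aq_1-\vartheta|+\mathbb E\|w_U-aq_2\|+M\,\mathbb E\big|\sqrt{v_U}-\sqrt{\bar v}\big|=O(\delta). \tag{11}
$$

By (4) and Lemma 2, the first two terms are at most $1/\ell$ and $\sqrt k/\ell+O(\delta)$. For the third, let $Z=\|a\ell q_3+b\tilde\Xi'\|$, where $\tilde\Xi'$ is the last block of $\Xi'$. Then $\mathbb EZ^2=n\bar v$, and $\operatorname{Var}Z\le1$ by the Poincaré inequality. Hence $\mathbb E|Z-\sqrt{n\bar v}|\le2$. The last block of $\Theta$ has norm $O(\ell^2/\sqrt n)$, so

$$
\mathbb E\big|\sqrt{v_U}-\sqrt{\bar v}\big|\le2/\sqrt n+O(\ell^2/n).
$$

Now (6) gives (11).

The function $f(t)\Gamma(w,v)$ is $O(1)$-Lipschitz in $(t,w)$ and $O(M)$-Lipschitz in $\sqrt v$. Thus (11) implies

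$$
4a\,\mathbb E[f(t_U)\Gamma(w_U,v_U)]=P(q)+O(\delta).
$$

Insert Lemma 2 into (3) and use $\mathbb E\|m(Y)\|^2\le\mathbb E\|\nabla h(U)\|^2$. Up to $O(\delta(1+\|q\|))$, the quantity to be bounded is at most

$$
400T\,\mathbb E|\chi'(v_U)|+2|q_1|\,\mathbb E[\phi'(t_U)\chi(v_U)]+3\cdot10^4\,\mathbb E\chi(v_U). \tag{12}
$$

If $b^2>0.1$, then $\chi(\bar v)=\chi'(\bar v)=0$. By (11), all three expectations in (12) are $O(\delta)$.

If $b^2\le0.1$ and $|q_1|\le2T$, then (12) is at most $K$.

If $b^2\le0.1$ and $|q_1|>2T$, then $|aq_1+\vartheta|\ge1.8T-11\ge T$. By (11), $\mathbb E\phi'(t_U)=O(\delta)$, so (12) is at most $K+O(\delta|q_1|)$. ∎

### A.3 Proof of Theorem 2

By scaling, assume $\mu=1$. Fix $x$ and put $Q=d+\|x-x^\star\|^2$, $\gamma=\sigma^{-2}$ and $V(\gamma)=\sigma^2R(x;\sigma)$. Then $\bar R=(1+\gamma)^2V-\gamma d$.

Let $\mathsf m(\gamma,y)$ and $\Sigma(\gamma,y)$ be the mean and covariance of the density proportional to $p(u)e^{\langle y,u\rangle-\gamma\|u\|^2/2}$. We have

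$$
(\kappa+\gamma)^{-1}I\preceq\Sigma\preceq(1+\gamma)^{-1}I .
$$

The normalizing constant $\mathcal Z$ satisfies $\partial_\gamma\mathcal Z=-\frac12\Delta_y\mathcal Z$. Since $\mathsf m=\nabla_y\log\mathcal Z$ and $\Sigma=\nabla_y\mathsf m$, it follows that $\partial_\gamma\mathsf m+\frac12\Delta_y\mathsf m=-\Sigma\mathsf m$.

Evaluate these quantities at $y=\gamma x+W_\gamma$, where $W$ is a Brownian motion, and put $e=x-\mathsf m$. Itô's formula gives $de=-\Sigma e\,d\gamma-\Sigma\,dW_\gamma$. As $V=\mathbb E\|e\|^2$,

$$
V'=-2\,\mathbb E\langle e,\Sigma e\rangle+\mathbb E\operatorname{tr}\Sigma^2. \tag{13}
$$

Strong log-concavity and integration by parts give

$$
\mathbb E\|X-x^\star\|^2\le-\mathbb E\langle X-x^\star,\nabla\log p(X)\rangle=d .
$$

Hence $V(0)=\|x-\mathbb EX\|^2\le2Q$. By (13), $((\kappa+\gamma)^2V)'\le\kappa^2d$, so

$$
V(\gamma)\le\frac{\kappa^2(V(0)+\gamma d)}{(\kappa+\gamma)^2}\le\frac{2\kappa^2Q}{1+\gamma}. \tag{14}
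$$

Put $D=I-(1+\gamma)\Sigma$, so that $0\preceq D\preceq\frac{\kappa-1}{\kappa+\gamma}I$. Then (13) becomes

$$
\partial_\gamma\bar R=2(1+\gamma)\,\mathbb E\langle e,De\rangle-\mathbb E\operatorname{tr}(2D-D^2).
$$

This is a difference of two nonnegative terms. By (14), each is at most $4\kappa^2(\kappa-1)Q/(1+\gamma)$. With $\tau=(1+\gamma)^{-1/2}=\sqrt{1-a}$, it follows that $\bar R$ is $\Lambda Q$-Lipschitz as a function of $\log\tau$.

Suppose that $N\ge2\Lambda$. Up to a positive factor and an additive constant, the objective in the theorem is

$$
J(x)=\sum_{i=1}^N\frac{2\tau_i}N\bar R(x;\sigma_i).
$$

On $I_i=[\frac{i-1}N,\frac iN]$ we have $\int_{I_i}2\tau\,d\tau=2\tau_i/N$. Since $\tau\le2\tau_i$ there, we also have $\tau|\log(\tau/\tau_i)|\le2|\tau-\tau_i|$. Thus (1) gives

$$
\big|J(x)+2\log p(x)+d\log(2\pi)\big|\le4\Lambda Q\sum_{i=1}^N\int_{I_i}|\tau-\tau_i|\,d\tau=\frac{\Lambda Q}N .
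$$

From $J(\hat x)\le J(x^\star)$ we obtain

$$
\|\hat x-x^\star\|^2\le2\log\frac{p(x^\star)}{p(\hat x)}\le\frac\Lambda N\big(2d+\|\hat x-x^\star\|^2\big),
$$

and therefore $\|\hat x-x^\star\|^2\le4\Lambda d/N$.

Suppose now that $N<2\Lambda$, so $\sigma=1$. At $x^\star$ we have $V(0)\le d$, and (14) gives $R(\hat x;1)\le R(x^\star;1)\le2d$. The bias $\Psi(x)=x-\mathbb E\,\mathsf m(1,x+W_1)$ satisfies $\|\Psi(x)\|^2\le R(x;1)$ and has Jacobian $I-\mathbb E\Sigma\succeq I/2$. Hence

$$
\|\hat x-x^\star\|^2\le4\|\Psi(\hat x)-\Psi(x^\star)\|^2\le32d\le64\Lambda d/N. \qquad∎
$$

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* The upper bound is Theorem 2, and the middle inequality always holds. For the lower bound, apply Theorem 1(b) with $\eta=\min\{\frac12,\frac{\kappa-1}{\kappa+1}\}$ and the search ball $B(0,100\ell)$. Then multiply the data by $\sqrt{(1-\eta)/\mu}$, which puts its density in $\mathcal P(\mu,L)$. ∎

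*Proof of Corollary 2.* Put $d_j=\lfloor d/(2(j+1)^2)\rfloor$ for $j\ge0$, so that $\sum_jd_j\le d$. For each $j$ with $2^j\le c\sqrt{d_j}$, take the density of Theorem 1 for $2^j$ levels in dimension $d_j$, with length $\ell_j$. Let $p$ be the product of these densities and of standard Gaussians in the remaining coordinates. Its reconstruction error is the sum of the errors of the factors.

If $c'$ is small and $N\le c'\sqrt d/\log d$, the block $j=\lceil\log_2N\rceil$ is present, and $\ell_j/2\ge c'\sqrt{d/N}/\log(2N)$. Repeat levels if necessary to obtain $2^j$ of them.

Let $\|x-x^\star\|\le\ell_j/2$. Form $y$ by replacing block $j$ of $x$ with the point $z$ of Theorem 1(a), so that $\|y\|<\|x\|$. Given $y'\in B(y,\varrho_{\rm sam})$, apply Theorem 1(a) to its $j$th block and keep its other blocks. This produces $x'\in B(x,\varrho_{\rm sam})$ with larger error than $y'$ at all $N$ levels. Hence $S(y)<S(x)$, and $x$ is not an output for the input $0$. ∎

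### A.5 Proof of Theorem 3

Keep the notation of A.2, let $A=\{\lceil Mb_i^2\rceil:1\le i\le N\}$, and replace $H$ in (8) by

$$
H(t,v)=\phi(t)\chi(v)+f(t)G_A(v).
$$

The derivative bounds of Lemma 2, with $\Gamma=g_A$, and the estimate (11) hold with the same proofs. The second summand contributes no gradient at points where $\tilde u=0$, so the mode is again $x^\star=100\ell e_1$.

Fix a level of the schedule and $x=\ell q\in B(x^\star,50\ell)$. Then $50\le q_1\le150$, $|aq_1+\vartheta|\le150$ and $\bar v=b^2+O(\delta/M)$. By (4) and Chebyshev's inequality, $|t_U|\le151$ outside an event of probability at most $\ell^{-2}\le\ell^2/n$.

Where $|t|<200$, we have $\partial_1h=\ell(100\chi(v)+KG_A(v))$, whose gradient is $O(\ell/\sqrt n)$. Everywhere, $\|\nabla\partial_1h\|\le1$. Therefore

$$
\beta:=\big(\mathbb E\|\nabla\partial_1h(U)\|^2\big)^{1/2}=O(\ell/\sqrt n).
$$

Each posterior has Poincaré constant at most $2$. By (5) and the Cauchy–Schwarz inequality,

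$$
\big|\partial_{y_1}\mathbb E_yF-a\,\mathbb E_y\partial_1F\big|\le2\operatorname{Lip}(F)\,\big(\mathbb E_y\|\nabla\partial_1h\|^2\big)^{1/2}. \tag{15}
$$

We apply (15) to three choices of $F$.

- Taking $F=\langle\theta,\nabla h\rangle$ and the supremum over unit vectors $\theta$ gives $\mathbb E\|\partial_1m(Y)\|\le3\beta$.
- The function $F=\|\nabla h\|^2$ is $O(\ell)$-Lipschitz, and $\partial_1F=2\langle\nabla h,\nabla\partial_1h\rangle$. Hence $\partial_{x_1}\mathbb E\|\nabla h(U)\|^2=O(\ell\beta)$.
- For $F=\Delta h$, differentiating (10) and using (6) gives $\partial_1\Delta h=\ell(2H_{tv}+O(\delta))$. Since $H_{vvv}=O(M^2)$ and $M\le n$, it also gives $\|\nabla_{\tilde u}\Delta h\|=O(\ell^2M/\sqrt n)$. Thus $\operatorname{Lip}(\Delta h)=O(\delta\sqrt n)$.

Both $\ell\beta$ and $\delta\sqrt n\,\beta$ are $O(\delta\ell)$, and $\|x\|+\sup\|m\|=O(\ell)$. Differentiating (3) therefore yields

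$$
\partial_1\bar R=2x_1-2\,\mathbb E\partial_1h(U)+2a^2\,\mathbb E\partial_1\Delta h(U)+O(\delta\ell).
$$

By (11) and (7), this becomes

$$
\ell^{-1}\partial_1\bar R=2q_1-200\chi(b^2)+4a^2\big(100\chi'(b^2)+K\psi(b^2)\big)+O(\delta).
$$

If $b^2>0.1$, the terms containing $\chi$ vanish. If $b^2\le0.1$, then $4a^2K\psi(b^2)\ge3.6K\ge200+400\|\chi'\|_\infty$. In both cases, $\ell^{-1}\partial_1\bar R\ge100-O(\delta)\ge1$.

Finally, all gradients used in (2) are evaluated in $B(x^\star,50\ell)$, so $D_jg_j$ has a nonnegative first coordinate. Projection onto the search ball replaces a point by a convex combination of that point and $x_{\rm adv}$. By induction, the first coordinate of every iterate is at most $x_1^\star-r$, and hence $\|x_j-x^\star\|\ge r$. ∎
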